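# THE YOUNG-FENCHEL TRANSFORM FOR NORMING PAIRS AND THE EPI-DISTANCE TOPOLOGY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ and $Y$ be Banach spaces in duality, each norming the other. The Young-Fenchel transform is a bijection between the proper convex functions on $X$ and on $Y$ that are lower semicontinuous for the pairing. By a theorem of Beer, it is a homeomorphism for the epi-distance topology when one space is the dual of the other. We prove a converse: if $X$ or $Y$ is separable, or more generally has a weak\* angelic dual ball, then in every other case the transform and its inverse are both discontinuous, already on indicator functions of cones. Without some such hypothesis the converse is false, for we extend Beer's theorem to a scale of pairs indexed by cardinals. Among the closed order ideals of $l_\infty(I)$ that contain $c_0(I)$, paired with $l_1(I)$, the theorem holds exactly for those generated by the sets of cardinality less than an infinite regular cardinal.

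## 1. INTRODUCTION

Let $X$ and $Y$ be real Banach spaces with closed unit balls $U$ and $V$. We call $(X,Y)$ a *norming pair* if a bilinear form on $X\times Y$ is given for which

$$\|x\|=\sup_{y\in V}\langle x,y\rangle,\qquad \|y\|=\sup_{x\in U}\langle x,y\rangle .$$

Thus $X\subset Y^*$ and $Y\subset X^*$ isometrically. We call the pair *standard* if $Y=X^*$ or $X=Y^*$. Let $\Gamma(X,Y)$ denote the proper, $\sigma(X,Y)$-lower semicontinuous convex functions on $X$. For every norming pair, the *Young-Fenchel transform*

$$f^*(y)=\sup_{x\in X}\,\langle x,y\rangle-f(x)\qquad(y\in Y)$$

is a bijection of $\Gamma(X,Y)$ onto $\Gamma(Y,X)$, and its inverse is the transform of the pair $(Y,X)$.

Mosco [11] proved that in reflexive spaces the transform is bicontinuous for the convergence now named after him, and Beer and Borwein [6] showed that reflexivity is necessary for this. Beer [5] proved bicontinuity for all standard pairs by using the epi-distance topology of Attouch and Wets [2]. Penot [13] then gave geometric proofs in the spirit of the Walkup-Wets isometry for cones [15], and Azé and Rahmouni [3] obtained Lipschitz estimates. Other convergences, on general dual systems, were studied by Joly [8] and Back [4].

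The statement of Beer's theorem makes sense for any norming pair, and convex duality is often carried out in nonstandard ones. Examples are $C[0,1]$ with $L^1[0,1]$, and bounded continuous functions on $\mathbf R$ with finite measures. Beer's proof, however, uses the Hahn-Banach theorem on one side and weak\* compactness on the other, and these require the full dual. We ask whether the theorem itself requires it.

For separable spaces it does. If one of $X,Y$ has a weak\* angelic dual ball, then continuity of the transform in either direction forces the pair to be standard (Theorem 3.7). The same holds for norming pairs of Banach ideal spaces over a $\sigma$-finite measure (Corollary 3.8).

In general it does not. The two standard cases are the ends of a scale of conditions, one for each infinite cardinal, and each condition implies bicontinuity (Theorem 3.6). This produces a nonstandard partner with bicontinuous transform for every 1-Plichko space that is not weakly Lindelöf determined (Corollary 3.11). For $l_1(I)$ paired with a closed order ideal of $l_\infty(I)$ containing $c_0(I)$, the scale accounts for all cases of continuity (Theorem 3.12). For an arbitrary norming pair, we characterize continuity on all finite powers by a separation property (Theorem 3.9).

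The closest results we know concern a different property. Gao, Leung and Xanthos [7] showed that the Krein-Šmulian theorem holds for a conjugate pair of Orlicz spaces over a nonatomic probability space only when the pair is standard. Tantrawan and Leung [14, Theorem 2.5] extended this to a class of Banach lattices. Their constructions, like those for weak\* derived sets (see [12]), combine two families of vectors at different scales, and we use that device in Lemma 3.4.

## 2. PRELIMINARIES

Throughout, $(X,Y)$ is a norming pair and $\theta$ is the origin. The letter $\sigma$ stands for $\sigma(X,Y)$ on $X$ and for $\sigma(Y,X)$ on $Y$. The nonempty $\sigma$-closed convex subsets of $X$ are denoted by $\mathscr C(X,Y)$. For such a set $A$, we write $I(\cdot,A)$ for its indicator function, $s(\cdot,A)$ for its support functional, and

$$A^\circ=\{y\in Y:\langle a,y\rangle\le1\text{ for all }a\in A\}$$

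for its polar. If $A$ is a cone, the conjugate of $I(\cdot,A)$ is $I(\cdot,A^\circ)$.

A bar denotes weak\* closure, taken in $Y^*$ for subsets of $X$ and in $X^*$ for subsets of $Y$. By the bipolar theorem, $\overline U$ and $\overline V$ are the unit balls of $Y^*$ and $X^*$. The products $(X\times\mathbf R,Y\times\mathbf R)$ and $(X^n,Y^n)$ are norming pairs, with the maximum norm on the first member and the sum norm on the second.

On the nonempty closed convex subsets of a normed space with unit ball $U$, let $\tau$ be the metrizable topology of uniform convergence of the distance functionals $d(\cdot,A)$ on bounded sets. Put

$$\operatorname{haus}_\rho(A,B)=\inf\{\varepsilon>0:A\cap\rho U\subset B+\varepsilon U\text{ and }B\cap\rho U\subset A+\varepsilon U\}.$$

Then $A_n\to A$ if and only if $\operatorname{haus}_\rho(A_n,A)\to0$ for every $\rho>0$ (see [5, §2]). Applied to epigraphs, $\tau$ is the *epi-distance topology*. Continuity of transforms and polar maps always refers to $\tau$.

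The criterion has three immediate consequences. The topology is unchanged by equivalent renorming. Sets converge exactly when their indicator functions do. Continuous real convex functions that converge uniformly on bounded sets converge in $\tau$.

**Theorem 2.1** (Beer [5, Theorems 3.5 and 3.6]). *Let $Z$ be a normed space. Conjugation is a homeomorphism from the proper lower semicontinuous convex functions on $Z$ onto the proper weak\* lower semicontinuous convex functions on $Z^*$. The map taking a nonempty closed convex subset of $Z$ to its polar in $Z^*$ is continuous.*

We also use the Krein-Šmulian theorem: a convex subset of the dual of a Banach space is weak\* closed if its intersection with each closed ball about $\theta$ is.

A dual ball is *angelic* if each point in the weak\* closure of one of its subsets is the weak\* limit of a sequence from that subset. A Banach space is *weakly Lindelöf determined* (WLD) if it has a subset $M$ with dense linear span such that every continuous functional vanishes at all but countably many points of $M$. Weakly compactly generated spaces, in particular separable spaces, are WLD, and WLD spaces have angelic dual balls (see [1], [9]).

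Finally, we call $(X,Y)$ *exact* if

$$d(x,A)=d(x,\overline A)\qquad\text{for all }x\in X\text{ and }A\in\mathscr C(X,Y).$$

Since balls of $Y^*$ are weak\* compact, this says that a set in $\mathscr C(X,Y)$ and a ball at positive distance from it can always be separated by an element of $Y$.

## 3. RESULTS

We begin with five lemmas. The first three reduce bicontinuity to a statement about bounded sets. The other two construct discontinuities.

**Lemma 3.1.** *If $d(\theta,A)=d(\theta,\overline A)$ for every bounded $A\in\mathscr C(X,Y)$, then $(X,Y)$ is exact.*

*Proof.* Let $A\in\mathscr C(X,Y)$ be arbitrary. Put $A_r=A\cap rU$ and $C=\bigcup_{r>0}\overline{A_r}$, a convex subset of $Y^*$. We claim that

$$w\in C\text{ and }\|w\|<r\quad\Longrightarrow\quad w\in\overline{A_r}.\tag{1}$$

Choose $s$ with $w\in\overline{A_s}$, and let $N$ be a convex, weak\* closed, weak\* neighborhood of $w$. The set $A_s\cap N$ is a bounded member of $\mathscr C(X,Y)$ whose closure contains $w$. By hypothesis it has a point of norm less than $r$. Thus $N$ meets $A_r$, which proves (1).

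By (1), $C\cap r\overline U=\overline{A_{r+1}}\cap r\overline U$ for each $r$. The Krein-Šmulian theorem shows that $C$ is weak\* closed, so $C=\overline A$. Now (1) gives $d(\theta,A)\le d(\theta,\overline A)$. The reverse inequality is trivial, and translation completes the proof. □

**Lemma 3.2.** *The pair $(X,Y)$ is exact if and only if $(Y,X)$ is exact.*

*Proof.* Suppose $(Y,X)$ is exact. By translation and scaling, it suffices to show that $d(\theta,\overline A)\ge1$ whenever $A\in\mathscr C(X,Y)$ and $d(\theta,A)>1$. The Hahn-Banach theorem gives $z\in X^*$ with $\|z\|<1$ and $z\ge1$ on $A$. Put

$$B=\{y\in Y:\langle a,y\rangle\ge1\text{ for all }a\in A\},\qquad A'=\{ta:t\ge1,\ a\in A\}.$$

Since $\theta\notin A$, the set $B$ is nonempty. Fix $a_0\in A$ and $b_0\in B$. The convex set $A'$ is $\sigma$-closed. Indeed, if a net $t_ja_j$ converges to $x$, then $t_j\le\langle t_ja_j,b_0\rangle$ is eventually bounded. Along a subnet $t_j\to t\ge1$, and then $a_j\to x/t\in A$.

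We claim that $z\in\overline B$. If not, there is $x\in X$ with $z(x)<\inf_B\langle x,\cdot\rangle$. The infimum is nonnegative, because $tB\subset B$ for $t\ge1$. Adding a small positive multiple of $a_0$ to $x$ and rescaling, we may assume that it equals $1$. Then $z(x)<1$, so $x\notin A'$. Hence there is $y\in Y$ with $\langle x,y\rangle<\inf_{A'}\langle\cdot,y\rangle$. The same adjustment, made with $b_0$, lets us assume that this infimum is also $1$. But then $y\in B$ and $\langle x,y\rangle<1$, a contradiction.

Exactness of $(Y,X)$ now gives $y\in B$ with $\|y\|<1$. Since $\langle w,y\rangle\ge1$ for all $w\in\overline A$, we get $d(\theta,\overline A)\ge1$. The converse follows by symmetry. □

**Lemma 3.3.** *If $(X\times\mathbf R,Y\times\mathbf R)$ is exact, then the transform of $(X,Y)$ is a homeomorphism, and the polar maps on $\mathscr C(X,Y)$ and $\mathscr C(Y,X)$ are continuous.*

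*Proof.* For $f\in\Gamma(X,Y)$, let $f^c$ be its conjugate on all of $X^*$. The weak\* closure of $\operatorname{epi}f^*$ is the epigraph of a proper weak\* lower semicontinuous convex function $h$, with $h\ge f^c$ on $X^*$ and $h\le f^*$ on $Y$. Both $f^c$ and $f^*$ have conjugate $f$ on $X$, so $h$ does too. Therefore $h=f^c$.

By Lemma 3.2, it follows that $d(\cdot,\operatorname{epi}f^*)$ is the restriction of $d(\cdot,\operatorname{epi}f^c)$ to $Y\times\mathbf R$. Theorem 2.1 now gives continuity of $f\mapsto f^*$.

Next let $A\in\mathscr C(X,Y)$. The convex set $[0,1]A$ has the same closure for $\sigma$ as for the norm. To see this, suppose $t_ja_j\to x$ for $\sigma$, with $t_j\to t$. If $t>0$, then $x\in tA$. If $t=0$, then for $a\in A$ and $r>0$ we have

$$a+rx=\lim_j\,[(1-rt_j)a+rt_ja_j]\in A,$$

and $(a+rx)/r\to x$ in norm as $r\to\infty$.

By the bipolar theorem, $\overline{A^\circ}$ is therefore the polar of $A$ in $X^*$. The pair $(Y,X)$ inherits exactness from its product with $\mathbf R$, so Theorem 2.1 gives continuity of $A\mapsto A^\circ$ as before. Interchanging $X$ and $Y$ yields the remaining assertions. □

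In the next lemma, $l_1^+(J)$ denotes the nonnegative summable families indexed by $J$.

**Lemma 3.4.** *Let $(u_i)_{i\in J}$ and $(v_i)_{i\in J}$ be bounded families in $X$, and let $y_0\in Y$ and $z\in X^*$. Suppose that*

(a) *$\langle u_i,y_0\rangle=z(v_i)=1$ and $\langle v_i,y_0\rangle=z(u_i)=0$ for all $i$;*

(b) *$\theta$ is in the $\sigma$-closure of $\{v_i:i\in J\}$;*

(c) *for each $t\ge0$, the cone $K_t=\{\sum_i\lambda_i(v_i+tu_i):\lambda\in l_1^+(J)\}$ is $\sigma$-closed.*

*Then the polar map is discontinuous on the cones in $\mathscr C(X,Y)$, and also on the cones in $\mathscr C(Y,X)$. In particular, the transform and its inverse are both discontinuous.*

*Proof.* Let $\mu=\sup_i\|u_i\|$. The value of $z$ at $\sum_i\lambda_i(v_i+tu_i)$ is $\|\lambda\|_1$. Comparing points with the same coefficients, we get

$$\operatorname{haus}_\rho(K_t,K_0)\le t\mu\rho\|z\|,$$

so $K_t\to K_0$ as $t\downarrow0$. By (a), $y_0\in K_0^\circ$.

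If $t>0$ and $y\in K_t^\circ$, then $t\langle u_i,y\rangle\le-\langle v_i,y\rangle$ for all $i$. By (b), $\inf_i\langle u_i,y\rangle\le0$, and hence

$$\mu\|y_0-y\|\ge\sup_i\langle u_i,y_0-y\rangle\ge1.$$

Thus $d(y_0,K_t^\circ)\ge1/\mu$ for all $t>0$, which proves the first assertion.

For the second, let $x_0$ be any one of the $u_i$, and for $t\ge0$ put

$$P_t=\{y\in Y:\langle x_0+v_i+tu_i,y\rangle\le0\text{ for all }i\}.$$

We have $\langle x_0+v_i+tu_i,y_0\rangle=1+t\ge1$. So if $y\in P_s\cap\rho V$, then $y-|t-s|\mu\rho\,y_0\in P_t$. Therefore $P_t\to P_0$ as $t\downarrow0$. By (b), $x_0\in P_0^\circ$.

For $t>0$, let $D_t=\{x\in K_t:\langle x,y_0\rangle=t\}$, which consists of the sums with $\|\lambda\|_1=1$. The set $x_0+D_t$ is bounded, convex and $\sigma$-closed, and it lies in the hyperplane $\langle\cdot,y_0\rangle=1+t$. The cone it generates is therefore $\sigma$-closed, and by the bipolar theorem this cone is $P_t^\circ$. The functional $y_0-(1+t)z\in X^*$ vanishes on $P_t^\circ$ and equals $1$ at $x_0$. Consequently

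$$d(x_0,P_t^\circ)\ge(\|y_0\|+2\|z\|)^{-1}\qquad(0<t\le1).$$

This proves the second assertion. The last follows by passing to indicator functions. □

**Lemma 3.5.** *Suppose $X$ contains a $\sigma$-null sequence that is not weakly null, and a decreasing sequence of bounded sets $C_n\in\mathscr C(X,Y)$ with empty intersection. Then the hypotheses of Lemma 3.4 can be satisfied with $J=\mathbf N$.*

*Proof.* Choose $u_n\in C_n$. By the separation theorem,

$$\text{no }x\in X\text{ satisfies }\langle x,y\rangle\le\limsup_n\langle u_n,y\rangle\text{ for all }y\in Y,\tag{2}$$

since such an $x$ would lie in every $C_n$. Property (2) persists if we pass to a subsequence of $(u_n)$ or add a sequence that is $\sigma$-convergent in $X$.

Let $(v_n)$ be $\sigma$-null but not weakly null. It is bounded, by the uniform boundedness principle. After passing to a subsequence, there is $z\in X^*$ with $z(v_n)\ge1$ for all $n$. As $X$ is necessarily infinite dimensional, we can choose $x_0\in\ker z$ and $y_0\in Y$ with $\langle x_0,y_0\rangle=1$. We may assume that $\langle u_n,y_0\rangle$ converges. Now make the following replacements, in this order:

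$$v_n\ \text{ by }\ \frac{v_n-\langle v_n,y_0\rangle x_0}{z(v_n)},\qquad u_n\ \text{ by }\ u_n-z(u_n)v_n+(1-\langle u_n,y_0\rangle)x_0 .$$

The new sequences are bounded, $(v_n)$ is still $\sigma$-null, and (2), (a) and (b) hold. It remains to check (c).

The map $T\lambda=\sum_n\lambda_nv_n$ from $l_1$ to $Y^*$ is the adjoint of the operator $y\mapsto(\langle v_n,y\rangle)$ from $Y$ to $c_0$, so it is weak\* continuous. Hence, for each $r$, the set

$$K_0\cap r\overline U=T\{\lambda\in l_1^+:\|\lambda\|_1\le r\|z\|\}\cap r\overline U$$

is weak\* compact. By the Krein-Šmulian theorem, $K_0$ is weak\* closed in $Y^*$, and so is $\sigma$-closed in $X$.

Now let $t>0$, and suppose a net $x^j=\sum_n\lambda_n^j(v_n+tu_n)$ in $K_t$ is $\sigma$-convergent to $x\in X$. Then $t\|\lambda^j\|_1=\langle x^j,y_0\rangle$ converges. Passing to a subnet, we may assume that $(\lambda^j)$ is bounded and converges coordinatewise to some $\lambda\in l_1^+$. Write $\lim_j\|\lambda^j\|_1=\|\lambda\|_1+\delta$, where $\delta\ge0$.

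For any bounded real sequence $(c_n)$ with upper limit $c$,

$$\limsup_j\sum_n(\lambda_n^j-\lambda_n)c_n\le\delta c.\tag{3}$$

To verify this, write $c_n=c+(c_n-c)^+-(c_n-c)^-$. The first term contributes $\delta c$ in the limit. The second belongs to $c_0$ and contributes $0$. The third contributes at most $0$, by Fatou's inequality for sums.

Put $x'=\sum_n\lambda_n(v_n+tu_n)\in K_t$. Taking $c_n=\langle v_n+tu_n,y\rangle$ in (3) gives

$$\langle x-x',y\rangle\le\delta t\limsup_n\langle u_n,y\rangle\qquad(y\in Y).$$

If $\delta>0$, then $(x-x')/(\delta t)$ violates (2). So $\delta=0$, and $x=x'\in K_t$. □

We now come to the extension of Beer's theorem. In it, the compactness that a standard pair has on one side is shared between the two sides.

**Theorem 3.6.** *Let $(X,Y)$ be a norming pair and $\kappa$ an infinite cardinal. Suppose that*

(i) *every $\sigma$-open cover of $U$ has a subcover of cardinality less than $\kappa$;*

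(ii) *every subset of $V$ of cardinality less than $\kappa$ lies in a $\sigma$-compact convex subset of $Y$.*

*Then the pair is exact, the Young-Fenchel transform is a homeomorphism of $\Gamma(X,Y)$ onto $\Gamma(Y,X)$, and both polar maps are continuous.*

*Proof.* Let $B\in\mathscr C(Y,X)$ be bounded, and suppose $z\in\overline B$ has $\|z\|<1$. Each $x\in U$ satisfies $z(x)>-1$, so the $\sigma$-open sets $\{x:\langle x,b\rangle>-1\}$, $b\in B$, cover $U$. By (i), those indexed by some $B_0\subset B$ with $|B_0|<\kappa$ already cover $U$. By (ii) and scaling, the $\sigma$-closed convex hull $K$ of $B_0$ is $\sigma$-compact.

If $K$ missed $V$, strict separation would give $x\in X$ of norm one with

$$\sup_K\langle x,\cdot\rangle<\inf_V\langle x,\cdot\rangle=-1,$$

contrary to the choice of $B_0$. Since $K\subset B$, we conclude that $B$ meets $V$. By scaling, $d(\theta,B)=d(\theta,\overline B)$ for all bounded $B\in\mathscr C(Y,X)$. Lemmas 3.1 and 3.2 show that the pair is exact.

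Since $[-1,1]$ is compact, conditions (i) and (ii) pass to $(X\times\mathbf R,Y\times\mathbf R)$. That pair is therefore exact as well, and Lemma 3.3 applies. □

When $X=Y^*$, the hypotheses hold with $\kappa=\aleph_0$. When $Y=X^*$, they hold with any infinite $\kappa>|X|$. Intermediate cases are given below, but the next theorem shows that none has a separable member.

**Theorem 3.7.** *Let $(X,Y)$ be a norming pair in which $X$ or $Y$ has an angelic dual ball. The following are equivalent:*

1. *the pair is standard;*
2. *the transform is a homeomorphism of $\Gamma(X,Y)$ onto $\Gamma(Y,X)$;*
3. *the transform is continuous on $\Gamma(X,Y)$;*
4. *the polar map is continuous on $\mathscr C(X,Y)$;*
5. *the polar map is continuous on the cones in $\mathscr C(X,Y)$.*

*Proof.* Condition 1 implies all the others by Theorem 3.6, and each of those implies condition 5. Suppose that the pair is not standard. The conclusion of Lemma 3.4 is symmetric in $X$ and $Y$, so we may assume that the angelic ball is $\overline U$. It suffices to verify the hypotheses of Lemma 3.5.

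Choose $w\in\overline U\setminus X$ and a sequence $(u_n)$ in $U$ that is weak\* convergent to $w$. Let $C_m$ be the $\sigma$-closed convex hull of $\{u_n:n\ge m\}$. A point of $\bigcap_mC_m$ would agree with $w$ on $Y$, so this intersection is empty.

Next choose $z\in X^*\setminus Y$. As $Y$ is norm closed in $X^*$, there is $\zeta\in X^{**}$ of norm one that vanishes on $Y$ and has $\zeta(z)=2\delta>0$. By Goldstine's theorem, $\theta$ lies in the $\sigma$-closure of $\{v\in U:z(v)\ge\delta\}$. Since $\overline U$ is angelic, this set contains a $\sigma$-null sequence, which cannot be weakly null. □

Lemma 3.5 also applies to pairs with no angelic dual ball. For example, pair the bounded continuous functions on $\mathbf R$ with the finite signed Borel measures. The functions $v_n(s)=\min\{1,(|s|-n)^+\}$ are $\sigma$-null, while all their convex combinations have norm one. The sets

$$C_n=\{x\in U:x(0)=1\text{ and }x(s)=0\text{ for }|s|\ge1/n\}$$

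have empty intersection. So the transform is discontinuous in both directions.

A *Banach ideal space* is a Banach space $X$ of classes of measurable functions such that, for measurable $g$, the conditions $|g|\le|x|$ and $x\in X$ imply $g\in X$ and $\|g\|\le\|x\|$.

**Corollary 3.8.** *Let $X$ and $Y$ be Banach ideal spaces over a $\sigma$-finite measure that form a norming pair under $\langle x,y\rangle=\int xy$. Then the five conditions of Theorem 3.7 are equivalent.*

*Proof.* If one of the spaces has order continuous norm, then its order intervals are weakly compact and it is generated by one of them (see [10, §§1.a, 1.b]). In that case Theorem 3.7 applies.

Otherwise there are sequences $x_n\downarrow0$ in $X$ and $y_n\downarrow0$ in $Y$ with all norms greater than $1$. By dominated convergence, $(x_n)$ is $\sigma$-null. Every convex combination of the $x_n$ dominates one of them, so $(x_n)$ is not weakly null. The sets

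$$C_n=\{x\in U:x\ge0,\ \langle x,y_n\rangle\ge1\}$$

belong to $\mathscr C(X,Y)$ and decrease. Their intersection is empty, again by dominated convergence. By Lemmas 3.5 and 3.4, condition 5 fails, and so all five fail. □

For conjugate Orlicz spaces $L^\Phi$ and $L^\Psi$ over a nonatomic probability space, as in [7], Beer's theorem thus holds exactly when $\Phi$ or $\Psi$ satisfies the $\Delta_2$-condition.

If functions of several variables are allowed, continuity can be characterized with no restriction on the pair.

**Theorem 3.9.** *For any norming pair $(X,Y)$, the following are equivalent:*

1. *for every $n$, the transform is continuous on $\Gamma(X^n,Y^n)$;*
2. *for every $n$, it is a homeomorphism of $\Gamma(X^n,Y^n)$ onto $\Gamma(Y^n,X^n)$;*
3. *for every $n$, the pair $(X^n,Y^n)$ is exact.*

*Moreover, continuity on $\Gamma(X^2,Y^2)$ alone implies that $(X,Y)$ is exact.*

*Proof.* We may assume $X\ne\{\theta\}$. Fix a unit vector $e\in X$, and identify $(Y^*)^n\times\mathbf R$ with the weak\* closed subspace $(Y^*)^n\times\mathbf Re$ of $(Y^*)^{n+1}$. This preserves norms and weak\* topologies, so exactness passes from $(X^{n+1},Y^{n+1})$ to $(X^n\times\mathbf R,Y^n\times\mathbf R)$. By Lemma 3.3, condition 3 implies condition 2, which implies condition 1. It remains to prove the last assertion, since it can then be applied to each $(X^n,Y^n)$.

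Suppose $(X,Y)$ is not exact. By Lemmas 3.2 and 3.1 and scaling, there is a bounded $B\in\mathscr C(Y,X)$ with $d(\theta,\overline B)<1<d(\theta,B)$. Then $\overline B$ meets $\overline V$, so $\theta$ is in the $\sigma$-closure of $B-V$.

Let $D_0$ be the $\sigma$-closure of $(B-V)\times\{\theta\}$, and for $t>0$ let

$$D_t=\{(b-v,tb):b\in B,\ v\in V\}.$$

Being the image of $B\times V$ under a linear $\sigma$-homeomorphism of $Y^2$, the set $D_t$ belongs to $\mathscr C(Y^2,X^2)$. We have

$$|s((x_1,x_2),D_t)-s((x_1,x_2),D_0)|\le t\|x_2\|\sup_{b\in B}\|b\|,$$

so $s(\cdot,D_t)\to s(\cdot,D_0)$ in $\Gamma(X^2,Y^2)$. However, the conjugates $I(\cdot,D_t)$ do not converge to $I(\cdot,D_0)$, because $\theta\in D_0$ while $d(\theta,D_t)\ge d(\theta,B)-1>0$. □

In an exact pair, $d(x,L)=\sup\{\langle x,y\rangle:y\in L^\circ\cap V\}$ for every cone $L\in\mathscr C(X,Y)$, and likewise in $Y$. Hence any two such cones $K$ and $L$ satisfy

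$$\sup_{x\in K\cap U}d(x,L)=\sup_{y\in L^\circ\cap V}d(y,K^\circ).$$

Thus mere continuity of the transform in two variables forces the Walkup-Wets isometry in one. We do not know whether, for an arbitrary norming pair, continuity in one variable already implies exactness.

We turn to nonstandard pairs for which Beer's theorem holds. For $\kappa=\aleph_1$ the next lemma is a known property of $\Sigma$-subspaces (see [9]). We include the usual closing-off argument, which works for all uncountable regular cardinals.

**Lemma 3.10.** *Let $\kappa$ be an uncountable regular cardinal, let $M$ have dense linear span in a Banach space $X$, and put*

$$Y=\{y\in X^*:|\operatorname{supp}y|<\kappa\},\qquad\operatorname{supp}y=\{m\in M:\langle m,y\rangle\ne0\}.$$

*If the unit ball of $Y$ determines the norm of $X$, then $(X,Y)$ is a norming pair satisfying* (i) *and* (ii) *of Theorem 3.6.*

*Proof.* A union of fewer than $\kappa$ supports of elements of $Y$ has cardinality less than $\kappa$. In particular $Y$ is a norm closed subspace. If $S\subset M$ and $|S|<\kappa$, the functionals of norm at most one that vanish on $M\setminus S$ form a weak\* compact convex subset of $Y$. This gives (ii).

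Since $U$ is $\sigma$-closed, it suffices to prove (i) for a $\sigma$-open cover $\mathscr O$ of $X$. We may assume that each member of $\mathscr O$ is defined by finitely many functionals from $Y$. Start with $M_0=\varnothing$. Given $M_n\subset M$ with $|M_n|<\kappa$, let $Q_n$ be its rational linear span, and proceed as follows.

- For each $q\in Q_n$ and rational $r>0$ such that $q+rU$ lies in some member of $\mathscr O$, select one such member. Call the resulting family $\mathscr O_n$.
- Let $F_n\subset Y$ consist of the functionals defining the members of $\mathscr O_n$, together with a sequence from $V$ norming $q$ for each $q\in Q_n$.
- Let $M_{n+1}$ be the union of $M_n$ and the supports of the elements of $F_n$.

These sets, and their unions $\mathscr O'$, $F'$, $M'$ over $n$, have cardinality less than $\kappa$.

Let $E$ and $N$ be the closed linear spans of $M'$ and $M\setminus M'$. The set $F'$ annihilates $N$, and $F'\cap V$ norms $E$. Hence $\|x\|\le\|x+x'\|$ for $x\in E$ and $x'\in N$. So $E+N$ is closed, and being dense it equals $X$. Members of $\mathscr O$ are norm open and $\bigcup_nQ_n$ is dense in $E$, so $\mathscr O'$ covers $E$. Each $O\in\mathscr O'$ satisfies $O+N=O$, so $\mathscr O'$ covers $X$. □

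A space that admits such a set $M$ for $\kappa=\aleph_1$ is called *1-Plichko*. Within this class, the hypothesis of Theorem 3.7 cannot be weakened.

**Corollary 3.11.** *A 1-Plichko space $X$ belongs to a nonstandard norming pair whose transform is a homeomorphism if and only if $X$ is not WLD.*

*Proof.* If $X$ is WLD, Theorem 3.7 rules out such a pair. If not, take $Y$ as in Lemma 3.10 with $\kappa=\aleph_1$. Then $Y\ne X^*$, and the transform is a homeomorphism by Theorem 3.6. If we had $X=Y^*$, then (ii) and Eberlein's theorem would make $Y$ reflexive, giving $Y=X^*$. So the pair is not standard. □

We close with a family of pairs for which the answer can be listed. Let $I$ be an infinite set. For an infinite cardinal $\kappa$, put

$$Y_\kappa=\{y\in l_\infty(I):|\{i:|y(i)|>\varepsilon\}|<\kappa\text{ for every }\varepsilon>0\}.$$

Thus $Y_{\aleph_0}=c_0(I)$, and $Y_\kappa=l_\infty(I)$ when $\kappa>|I|$.

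**Theorem 3.12.** *Let $Y$ be a closed order ideal of $l_\infty(I)$ containing $c_0(I)$, paired with $X=l_1(I)$ in the usual way. If $Y=Y_\kappa$ for an infinite regular cardinal $\kappa$, then the transform is a homeomorphism. Otherwise the transform and its inverse are both discontinuous.*

*Proof.* For $\kappa=\aleph_0$ the pair is standard. For uncountable regular $\kappa$, apply Lemma 3.10 to the set of unit vectors $\mathbf e_i$, and then Theorem 3.6.

Conversely, suppose the transform or its inverse is continuous. The sets $S\subset I$ whose characteristic functions $\chi_S$ lie in $Y$ form an ideal $\mathscr I$ containing the finite sets. A bounded $y$ belongs to $Y$ exactly when $\{i:|y(i)|>\varepsilon\}\in\mathscr I$ for every $\varepsilon>0$. If $I\in\mathscr I$, then $Y=Y_\kappa$ with $\kappa=|I|^+$. Otherwise choose $J\notin\mathscr I$ of least possible cardinality $\kappa$.

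We claim that there is no map $\varphi$ from $J$ into a set $S\in\mathscr I$ with all fibers in $\mathscr I$. Suppose there is one. Replacing $J$ by $J\setminus S$, we may assume that $J\cap S=\varnothing$. For $j\in J$ put

$$v_j=\mathbf e_j,\qquad u_j=\mathbf e_{\varphi(j)},\qquad z=\chi_J,\qquad y_0=\chi_S .$$

Condition (a) of Lemma 3.4 is clear. Condition (b) holds because finitely many sets $\{i:|y(i)|>\varepsilon\}$ with $y\in Y$ cannot cover $J$. The cone $K_t$ consists of the nonnegative $x\in l_1(I)$ that vanish off $J\cup S$ and satisfy

$$x(s)=t\,\langle x,\chi_{\varphi^{-1}(s)}\rangle\qquad(s\in S).$$

It is $\sigma$-closed because the fibers belong to $\mathscr I$. Lemma 3.4 now contradicts our assumption, and the claim is proved.

If some $S\in\mathscr I$ had $|S|\ge\kappa$, an injection of $J$ into $S$ would violate the claim. Hence $\mathscr I$ consists precisely of the sets of cardinality less than $\kappa$, and $Y=Y_\kappa$. If $\kappa$ were singular, $J$ could be partitioned into fewer than $\kappa$ sets of cardinality less than $\kappa$, again violating the claim. So $\kappa$ is regular. □

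In particular, when $|I|=\aleph_n$ with $n$ finite, Beer's theorem holds for exactly $n+2$ of these ideals. Two of them, $c_0(I)$ and $l_\infty(I)$, give standard pairs, and the remaining $n$ do not.
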